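\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,array}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Em}{\mathcal{E}_m}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Rademacher Complexity and Minimax Risk of Multi-category Margin Classifiers with Constrained Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A central question about margin classifiers that compute one score per category is how their risk depends on the number $C$ of categories, the sample size $m$ and the margin $\gamma$. We study it when the output is a set of categories subject to arbitrary constraints and errors are counted by the Hamming distance. This covers single-label, multi-label, hierarchical and structured classification. We show that the risk decomposes additively, whatever the constraints. For data separable with margin $\gamma$, one learning rule has expected risk at most $\frac4m\sum_{k}r_k$, where $r_k$ is the sample size beyond which the Rademacher complexity of the $k$th class of scores is at most $\gamma/8$. This bound has no logarithmic factor and extends to a guaranteed risk for noisy data. For every class of scores shared by sufficiently many categories, it is optimal up to absolute constants in the bound and in the scale. Under polynomial growth of the fat-shattering dimensions, we determine the order of the minimax risk in all the parameters. Bounds that hold uniformly over the class cannot give these results: in the worst case, every rule that returns a member of the class has a risk of order at least $C^2/m$ where ours has a risk of order $C/m$.
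\end{abstract}

\section{Introduction}\label{sec:introduction}

A multi-category margin classifier draws a score function $g_k$ from a class $\G_k$ for each of $C$ categories and returns the output with the best score. Its guaranteed risk is usually derived through a \emph{decomposition}, which bounds a capacity measure of the whole classifier by those of the classes $\G_k$. Decomposing the Rademacher complexity gives a control term linear in $C$ \cite{KuzMohSye14}. Decomposing the metric entropy gives a sublinear one \cite{Gue17}, which Musayeva, Lauer and Guermeur \cite{MusLauGue19} brought down to $\sqrt C$ up to logarithmic factors. They asked for the optimal dependency on $C$, the sample size $m$ and the margin parameter $\gamma$, and for the effect of the level at which the decomposition is made. Later work decomposed the fat-shattering dimension \cite{Mus20,AttKon24} and the worst-case Rademacher complexity \cite{FosRak19}, again up to logarithmic factors.

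When $C$ is large, an object often belongs to several categories, and only some combinations are admissible: a path in a taxonomy, a fixed number of tags, a matching. The classifier then returns the admissible set with the largest total score, and its loss is the number of categories on which it is wrong. If all the sets are admissible, the problem splits into $C$ bi-class ones and their risks add up. Constraints prevent this splitting. A category may be selected only because of the scores of the others, and one wrong score may change the whole output. The margin bounds for structured and multi-output prediction \cite{TasGueKol03,CorEtAl16,MusEtAl21,ReeKab20} control this effect uniformly over the class. For Euclidean balls of linear functions, the analysis of the perceptron \cite{Col02} adapts to give an additive bound, but it rests on the Euclidean geometry. For general classes, rates free of logarithms were recently obtained for the indicator loss, in the noisy bi-class case \cite{MatQiaZhi26} and in the noiseless multi-class one \cite{Pab26}; see also \cite{LiEtAl26}. These results treat an output as a single label, so that transferring them to the Hamming loss costs a factor equal to the diameter of the set of outputs, which can be $C$.

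In this paper, we prove that the risk remains additive for all classes of scores and all constraints (Theorem~\ref{theo:additive}). The decomposition is performed inside the learning rule. Given a reference classifier, we build a new one whose control term charges $\G_k$ only for the examples on which the reference is wrong about category $k$. Repeating this construction on samples of doubling sizes gives the bound. We then show that it is optimal class by class (Theorem~\ref{theo:converse}). Thus, under constraints, the Rademacher complexity is the capacity measure that determines the minimax risk, a role played by the fat-shattering dimension in the bi-class case. Under the growth hypothesis of \cite{MusLauGue19}, we obtain the order of this risk in $C$, $m$, $\gamma$ and the diameter of the admissible sets (Theorem~\ref{theo:polynomial}). Finally, we show that a bound uniform over the class can lose a full factor $C$, whichever capacity measure is decomposed (Theorem~\ref{theo:proper}).

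Section~\ref{sec:framework} sets up the framework. Section~\ref{sec:additive} describes the learning rule and proves the decomposition. Section~\ref{sec:minimax} deals with its optimality, and Section~\ref{sec:conclusions} lists what remains open. The last two theorems are proved in Appendices~\ref{app:polynomial} and~\ref{app:proper}, and Appendix~\ref{app:technical} gathers standard tools.

\paragraph{Notation} We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The Hamming distance on $\{0,1\}^C$ is $\Delta$. The letters $\sigma,\sigma_i$ denote independent uniform signs, and $\bs=(\sigma_i)_i$. We use $c_d$ for positive constants that depend only on the growth rate $d$ of Hypothesis~\ref{hyp:growth} and may change from line to line, and $\asymp$ for equality up to such constants.

\section{Theoretical Framework}\label{sec:framework}

Let $\X$ be a measurable space and let $s\in[C]$. A \emph{description} is a pair $w=(x,A)$, where $x\in\X$ and $A$ is a non-empty subset of $\{0,1\}^C$ of Hamming diameter at most $s$. The elements of $A$ are the \emph{admissible outputs}. As in \cite{Col02}, they may vary from one object to another, and taking $s=C$ leaves them unrestricted. An example is a pair $z=(w,y)$ with $y\in A$. We observe $m$ independent examples drawn from an unknown probability measure $P$.

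\begin{definition}[Margin classifiers with constrained outputs]\label{def:classifiers}
Let $\G=\prod_{k=1}^C\G_k$, where each $\G_k$ is a non-empty class of measurable functions from $\X$ into $[-M,M]$. For $g\in\G$, the output $dr_g(x,A)$ is the maximizer of $\ip{g(x)}{y}$ over $y\in A$.
\end{definition}

Ties are always broken according to a fixed order on $\{0,1\}^C$. To avoid questions of measurability, we take the classes $\G_k$ countable. By a \emph{classifier} we mean any measurable and possibly randomized map $h$ with $h(x,A)\in A$. It need not be of the form $dr_g$.

\begin{definition}[Risk and margin risk]
The risk of a classifier is $L(h)=\E\,\Delta(h(W),Y)$, where $(W,Y)\sim P$ and the expectation includes the randomness of the prediction. For $\gamma>0$, the margin loss of $g\in\G$ on $z=((x,A),y)$ is
\begin{equation}\label{eq:loss}
\ell_g(z)=\max_{y'\in A}\Big\{\Delta(y,y')-\frac1\gamma\ip{g(x)}{y-y'}_+\Big\}\in[0,s].
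\end{equation}
Its expectation is $L_\gamma(g)$, its mean on the sample is $L_{\gamma,m}(g)$, and $L^*_\gamma=\inf_{g\in\G}L_\gamma(g)$.
\end{definition}

The loss $\ell_g$ dominates that of $dr_g$. It vanishes when $y$ beats every admissible $y'$ by at least $\gamma\Delta(y,y')$, which is the margin condition of \cite{TasGueKol03}. The setting of \cite{MusLauGue19} is the one where $A$ is always the canonical basis. There, $s=2$, the risk is twice the probability of error, and $\ell_g$ is twice the truncated hinge loss used in that paper.

\begin{definition}[Rademacher complexity and Rademacher dimension]
For a class $\F$ of real-valued functions on $\X$ and $\epsilon>0$, let
$$
\bar R_n(\F)=\sup_{x_1,\dots,x_n\in\X}\E_{\bs}\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_if(x_i),
\qquad
r(\epsilon,\F)=\sup\{n\ge1:\bar R_n(\F)>\epsilon\},
$$
where the points may be repeated and $\sup\emptyset=0$. We call $r(\epsilon,\F)$ the Rademacher dimension of $\F$ at scale $\epsilon$.
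\end{definition}

By Jensen's inequality, $n\bar R_n(\F)$ is non-decreasing. With $r=r(\epsilon,\F)$, it is thus at most $\epsilon(r+1)$ when $n\le r$, and it is at most $\epsilon n$ when $n>r$. Hence
\begin{equation}\label{eq:linearization}
\forall n\ge1,\qquad n\bar R_n(\F)\le\epsilon\big(n+r(\epsilon,\F)\big).
\end{equation}

\begin{definition}[Covering numbers, fat-shattering dimension]
An $\epsilon$-net of $\F$ on $x_1,\dots,x_n$ is a subset of $\F$ containing, for each $f\in\F$, some $\bar f$ with $\sum_i(f(x_i)-\bar f(x_i))^2\le\epsilon^2n$. We denote by $\mathcal N_2(\epsilon,\F)$ the supremum, over all finite sequences of points, of the smallest size of such a net. The fat-shattering dimension $\epsilon\text{-dim}(\F)$ is the largest $n$ for which there are points $x_i$ and reals $t_i$, $i\in[n]$, such that for each $b\in\{-1,1\}^n$ some $f\in\F$ satisfies $b_i(f(x_i)-t_i)\ge\epsilon$ for all $i$.
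\end{definition}

Our first two theorems need no assumption on these capacity measures. For explicit rates, we use the hypothesis of \cite{Gue17,MusLauGue19}.

\begin{hypothesis}\label{hyp:growth}
There are $K,d>0$ such that $\epsilon\text{-dim}(\G_k)\le K\epsilon^{-d}$ for all $k\in[C]$ and $\epsilon\in(0,M]$.
\end{hypothesis}

The growth rate acts through the function defined for $\tau\ge1$ by
$$
\Psi_d(\tau)=\begin{cases}\tau^{2-d},&\text{if }d<2,\\ \ln^2(2\tau),&\text{if }d=2,\\ 1,&\text{if }d>2.\end{cases}
$$

\begin{definition}[Minimax risk]
Let $\Em(\G,\gamma,s)=\inf\sup_P\E L(\hat h)$. The infimum is over all learning rules, possibly randomized, that map an $m$-sample to a classifier $\hat h$. The supremum is over the measures $P$ that are \emph{separable with margin $\gamma$}, meaning that $L_\gamma(g)=0$ for some $g\in\G$.
\end{definition}

\section{Additive Decomposition of the Risk}\label{sec:additive}

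Our main upper bound is the following. Its capacity term involves neither the admissible sets nor their diameter.

\begin{theorem}\label{theo:additive}
Let $\G$ be as in Definition~\ref{def:classifiers} and let $\gamma>0$. There is a learning rule, depending only on $\G$ and $\gamma$, whose output $\hat h$ satisfies the following for all $P$ and $m\ge1$.

(a) For all $\theta\in(0,1/4]$,
$$
\E L(\hat h)\le\frac{L^*_\gamma}{1-\theta}+\frac{16\,\theta}{m}\sum_{k=1}^Cr\Big(\frac{\theta\gamma}2,\G_k\Big).
$$

(b) For fixed $\theta\in(0,1/10]$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over the sample and the draws made during training,
$$
\forall g\in\G,\quad L(\hat h)\le(1+6\theta)L_{\gamma,m}(g)+\frac{16\,\theta}{m}\sum_{k=1}^Cr\Big(\frac{\theta\gamma}2,\G_k\Big)+\frac{64\,s\ln(8/\delta)}{\theta m}.
$$
\end{theorem}

\begin{corollary}\label{cor:growth}
Under Hypothesis~\ref{hyp:growth} and for $\gamma\le M$, the capacity term of Theorem~\ref{theo:additive} is at most
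$$
c_d\,\theta^{1-d}\,\frac{CK}{m\gamma^d}\,\Psi_d\Big(\frac{2M}{\theta\gamma}\Big).
$$
In particular, for $d\ne2$, with $p=\max(2,d)$ and $Q=CK\Psi_d(M/\gamma)/(m\gamma^d)$,
$$
\E L(\hat h)\le L^*_\gamma+c_d\Big((L^*_\gamma)^{1-1/p}\,Q^{1/p}+Q\Big).
$$
\end{corollary}

\begin{proof}
The first claim follows from Lemma~\ref{lemma:entropy}. For $d\neq2$, it turns part (a) into $L^*_\gamma+2\theta L^*_\gamma+c_d\theta^{1-p}Q$, and we take $\theta=\min\big(1/4,(Q/L^*_\gamma)^{1/p}\big)$.
\end{proof}

In the single-label case, the excess over $L^*_\gamma$ is thus of order at most $\sqrt{C/m}$ for $d<2$ and $(C/m)^{1/d}$ for $d>2$. Theorem~3 of \cite{MusLauGue19} gives $\sqrt{C/m}$ and $\sqrt C\,m^{-1/d}$ up to logarithmic factors. That theorem applies to every $dr_g$, whereas ours applies to the output of one rule. It also has a smaller power of $1/\gamma$ when $d<2$, a point to which we return in Theorem~\ref{theo:polynomial}. For $C=1$ and sign-valued scores, Theorem~\ref{theo:additive} recovers the rate of \cite{MatQiaZhi26} with a randomized classifier.

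We now construct the rule. Fix a classifier $h$, called the \emph{reference}. To each description we attach a draw $\bar y$ of the prediction of $h$, independently for different examples, and we regard $\bar y$ as part of the description.

\begin{definition}[Perturbation]\label{def:perturbation}
A perturbation is a pair of bounded measurable maps $(g,z)\mapsto u_g(z)\in\mathbb R$ and $(g,z)\mapsto v_g(z)\ge0$ with the following property. For each description $w$, there are functions $\alpha:\G\to\mathbb R$ and $\beta:A\to\mathbb R$ such that, for all $g\in\G$ and $y\in A$,
$$
v_g(w,y)<2s\quad\Longrightarrow\quad u_g(w,y)=\frac1\gamma\ip{g(x)}{y}+\alpha(g)+\beta(y).
$$
\end{definition}

Theorem~\ref{theo:additive} only needs the perturbation
\begin{equation}\label{eq:linear-perturbation}
u_g(z)=\frac1\gamma\ip{g(x)}{y-\bar y},\qquad v_g(z)=0.
\end{equation}
The general form is used in Appendix~\ref{app:polynomial}. Given a bounded objective $\Phi:\G\to\mathbb R$, set
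\begin{align*}
a_\Phi(z)&=\sup_g\Phi(g)-\sup_g\big\{\Phi(g)-\ell_g(z)\big\},\\
b_\Phi(z)&=\E_\sigma\sup_g\big\{\Phi(g)+2\sigma u_g(z)+v_g(z)\big\}-\sup_g\Phi(g).
\end{align*}
These are the changes in the optimum when $z$ is added as a training example and as noise, respectively. We have $0\le a_\Phi\le s$ and $b_\Phi\ge0$. Let $h_\Phi(w)$ be the minimizer of $(a_\Phi+b_\Phi)(w,y)$ over $y\in A$.

\begin{lemma}\label{lemma:one-step}
For every example $z=(w,y)$, we have $\Delta(h_\Phi(w),y)\le a_\Phi(z)+b_\Phi(z)$.
\end{lemma}

\begin{proof}
Fix $w$ and drop it from the notation. Let $c=a_\Phi+b_\Phi$. It suffices to prove that
\begin{equation}\label{eq:pair}
\forall y,y'\in A,\qquad\max\big(c(y),c(y')\big)\ge\Delta(y,y'),
\end{equation}
since for $y'=h_\Phi(w)$ the maximum is $c(y)$. Write $\Delta=\Delta(y,y')$ and $T(y)=b_\Phi(y)+\sup\Phi$. Let $\eta>0$, and let $g$ and $g'$ maximize $\Phi-\ell_\cdot(y)$ and $\Phi-\ell_\cdot(y')$ up to $\eta$. Then
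\begin{equation}\label{eq:c-lower}
c(y)\ge T(y)-\Phi(g)+\ell_g(y)-\eta,\qquad c(y')\ge T(y')-\Phi(g')+\ell_{g'}(y')-\eta.
\end{equation}
Using in $T(y)$ either one function for both signs, or $g$ for $\sigma=1$ and $g'$ for $\sigma=-1$, we get
\begin{align}
T(y)&\ge\Phi(\tilde g)+v_{\tilde g}(y)\quad\text{for all }\tilde g\in\G,\label{eq:T1}\\
T(y)&\ge\tfrac12\big(\Phi(g)+\Phi(g')\big)+u_g(y)-u_{g'}(y).\label{eq:T2}
\end{align}
The same holds with $(y,g)$ and $(y',g')$ exchanged. We distinguish three cases.

If $\ell_g(y)\ge\Delta$, then \eqref{eq:c-lower} and \eqref{eq:T1} give $c(y)\ge\Delta-\eta$. The case $\ell_{g'}(y')\ge\Delta$ is symmetric.

Suppose next that one of $v_g(y),v_{g'}(y),v_g(y'),v_{g'}(y')$ is at least $2s$. Apply \eqref{eq:T1} to this function and this output, and then to the other function and the other output. We obtain $T(y)+T(y')\ge\Phi(g)+\Phi(g')+2s$, hence $c(y)+c(y')\ge2\Delta-2\eta$.

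In the remaining case, we add the two versions of \eqref{eq:T2}. The terms $\alpha$ and $\beta$ of Definition~\ref{def:perturbation} cancel, which leaves
$$
T(y)+T(y')\ge\Phi(g)+\Phi(g')+\frac1\gamma\ip{g(x)}{y-y'}+\frac1\gamma\ip{g'(x)}{y'-y}.
$$
Since $\ell_g(y)<\Delta$, Equation~\eqref{eq:loss} shows that $\ip{g(x)}{y-y'}$ is positive and at least $\gamma(\Delta-\ell_g(y))$. Likewise, $\ip{g'(x)}{y'-y}\ge\gamma(\Delta-\ell_{g'}(y'))$. By \eqref{eq:c-lower}, again $c(y)+c(y')\ge2\Delta-2\eta$. Letting $\eta\to0$ proves \eqref{eq:pair}.
\end{proof}

One \emph{stage} of the rule uses a bounded penalty $\Omega:\G\to\mathbb R$ and two independent samples $(Z_i)_{i\le n}$ and $(Z'_i)_{i\le n}$. For $t\in[n]$, let
$$
\Phi_t(g)=-\Omega(g)-\sum_{i<t}\ell_g(Z_i)+\sum_{i>t}\big(2\sigma_iu_g(Z'_i)+v_g(Z'_i)\big).
$$
The stage returns the classifier $h^+$ which, at each prediction, draws $t$ uniformly in $[n]$, draws $\bs$, and applies $h_{\Phi_t}$. Replacing random signs by data one example at a time is the random playout method of online learning \cite{Cov65,CesSha11,RakShaSri12}. The use of a forward and a backward martingale below is inspired by \cite{AdeEtAl23}.

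\begin{proposition}\label{prop:stage}
Let
$$
S=\inf_{g\in\G}\Big\{\Omega(g)+\sum_{i=1}^n\ell_g(Z_i)\Big\}+\E_{\bs}\sup_{g\in\G}\Big\{\sum_{i=1}^n\big(2\sigma_iu_g(Z'_i)+v_g(Z'_i)\big)-\Omega(g)\Big\}.
$$
Then $n\,\E L(h^+)\le\E S$. Moreover, for $\theta\in(0,1]$ and $\Lambda>0$, with probability at least $1-2e^{-\Lambda}$,
$$
nL(h^+)\le(1+\theta)\big(S+2s\Lambda/\theta\big).
$$
\end{proposition}

\begin{proof}
Let $a_t=\E_{\bs}a_{\Phi_t}$ and $b_t=\E_{\bs}\min(b_{\Phi_t},s)$. Both functions take values in $[0,s]$. The loss is at most $s$, so Lemma~\ref{lemma:one-step} gives
\begin{equation}\label{eq:risk-sum}
nL(h^+)\le\sum_{t=1}^n\big(\E_Za_t(Z)+\E_Zb_t(Z)\big),
\end{equation}
where $Z$ is a fresh example. For $0\le t\le n$, set
$$
V_t=\E_{\bs}\sup_g\Big\{-\Omega(g)-\sum_{i\le t}\ell_g(Z_i)+\sum_{i>t}\big(2\sigma_iu_g(Z'_i)+v_g(Z'_i)\big)\Big\}.
$$
By definition, $a_t(Z_t)=\E_{\bs}\sup\Phi_t-V_t$ and $b_t(Z'_t)\le V_{t-1}-\E_{\bs}\sup\Phi_t$. Therefore
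\begin{equation}\label{eq:telescope}
\sum_{t=1}^n\big(a_t(Z_t)+b_t(Z'_t)\big)\le V_0-V_n=S.
\end{equation}
The functions $a_t$ and $b_t$ depend only on $(Z_i)_{i<t}$ and $(Z'_i)_{i>t}$. Given the second sample, the variables $a_t(Z_t)$, read by increasing $t$, have conditional means $\E_Za_t(Z)$. Given the first sample, the variables $b_t(Z'_t)$, read by decreasing $t$, have conditional means $\E_Zb_t(Z)$. The sums in \eqref{eq:risk-sum} and \eqref{eq:telescope} thus have the same expectation, which is the first claim. The second follows by applying \eqref{eq:lower-tail} to each of the two sequences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:additive}]
Let $n_j=2^{j-1}$ for $j\ge0$, and let $J\ge0$ be the largest integer with $2^{J+1}-2\le m$. Then $n_J>m/8$. Start from $h_0=dr_{g^0}$ for an arbitrary $g^0\in\G$. For $j\in[J]$, let $h_j$ be the output of a stage run on $2n_j$ new examples, with reference $h_{j-1}$, perturbation \eqref{eq:linear-perturbation} and $\Omega=0$. The rule returns $\hat h=h_J$.

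Let $\epsilon=\theta\gamma/2$ and $D=\sum_kr(\epsilon,\G_k)$, which we may assume finite. In stage $j$, let $I_k$ be the set of indices $i$ such that the reference is wrong about category $k$ on $Z'_i$. The $k$th coordinate of $Y'_i-\bar Y'_i$ is $\pm1$ for $i\in I_k$ and $0$ otherwise. Since $\G$ is a product, the supremum splits over the categories, and in each term these signs are absorbed by $\bs$. With \eqref{eq:linearization}, this gives
\begin{equation}\label{eq:decomposition}
\E_{\bs}\sup_{g\in\G}\sum_{i=1}^{n_j}2\sigma_iu_g(Z'_i)
=\frac2\gamma\sum_{k=1}^C\E_{\bs}\sup_{g_k\in\G_k}\sum_{i\in I_k}\sigma_ig_k(X'_i)
\le\theta\Big(\sum_{k=1}^C|I_k|+D\Big).
\end{equation}
Given the previous stages, $\sum_k|I_k|=\sum_i\Delta(\bar Y'_i,Y'_i)$ is a sum of $n_j$ independent variables in $[0,s]$ with mean $L(h_{j-1})$.

\paragraph{Part (a)} Proposition~\ref{prop:stage} and \eqref{eq:decomposition} yield
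\begin{equation}\label{eq:recursion}
\E L(h_j)\le L^*_\gamma+\theta\,\E L(h_{j-1})+\theta D/n_j.
\end{equation}
To bound $L(h_0)$, let $\bar y=h_0(w)$, so that $\ip{g^0(x)}{y-\bar y}\le0$. For any $g\in\G$, we have $|g_k(x)-g^0_k(x)|\le2\bar R_1(\G_k)$. By \eqref{eq:loss} and \eqref{eq:linearization},
$$
\Delta(y,\bar y)\le\ell_g(z)+\frac1\gamma\sum_{k:\,y_k\ne\bar y_k}|g_k(x)-g^0_k(x)|\le\ell_g(z)+\theta\big(\Delta(y,\bar y)+D\big).
$$
Hence $L(h_0)\le(L^*_\gamma+\theta D)/(1-\theta)$. The inequality
$$
\E L(h_j)\le\frac{L^*_\gamma}{1-\theta}+\frac{2\theta D}{n_j}
$$
therefore holds for $j=0$, and \eqref{eq:recursion} propagates it because $4\theta\le1$. Taking $j=J$ proves (a).

\paragraph{Part (b)} Let $\hat L=\inf_gL_{\gamma,m}(g)$, $\Lambda=\ln(8/\delta)$ and $\Lambda_j=\Lambda+(J-j)\ln2$. In stage $j$, each of the inequalities
$$
\sum_k|I_k|\le2n_jL(h_{j-1})+s\Lambda_j,\qquad
\inf_g\sum_{i=1}^{n_j}\ell_g(Z_i)\le(1+\theta)n_j\hat L+\frac{s\Lambda_j}\theta
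$$
fails with probability at most $e^{-\Lambda_j}$. The first is \eqref{eq:upper-tail} with parameter $1$. For the second, condition on the unordered $m$-sample. The $Z_i$ are then drawn from it without replacement, and we apply \eqref{eq:upper-tail} along a minimizing sequence for $\hat L$. We also apply Proposition~\ref{prop:stage} with $\Lambda_j$. The total probability of failure is at most $4\sum_je^{-\Lambda_j}\le\delta$. Outside this event, for all $j\in[J]$,
$$
L(h_j)\le(1+\theta)^2\hat L+qL(h_{j-1})+\frac{1.1}{n_j}\Big(\theta D+\frac{3.01\,s\Lambda_j}\theta\Big),\qquad q=2\theta(1+\theta)\le0.22.
$$
We unroll this recursion, using $L(h_0)\le s$, $n_J>m/8$ and $\Lambda_{J-i}\le(1+i/3)\Lambda$:
$$
L(h_J)\le\frac{(1+\theta)^2}{1-q}\hat L+\frac{4s}m+\frac{8.8}m\sum_{i\ge0}0.44^i\Big(\theta D+\frac{3.01\,s\Lambda}\theta\Big(1+\frac i3\Big)\Big).
$$
For $\theta\le1/10$, the first coefficient is at most $1+6\theta$. Since $\sum_i0.44^i<1.79$, $\sum_i0.44^i(1+i/3)<2.26$ and $\Lambda/\theta>20$, part (b) follows.
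\end{proof}

\section{Bounds on the Minimax Risk}\label{sec:minimax}

In bi-class problems, bounds based on the Rademacher dimension can be loose. The class made of the two constants $\pm1$ has fat-shattering dimension $1$, while its Rademacher dimension at scale $\epsilon$ is of order $\epsilon^{-2}$. The next result shows that this slack disappears under constraints, for every class.

\begin{theorem}\label{theo:converse}
Let $\G_0$ be any class of functions from $\X$ into $[-M,M]$ and let $\G=\G_0^C$. If $50M^2/\gamma^2\le s\le C$, then for all $m\ge1$,
$$
\frac1{44}\min\Big(s,\frac{C\,r(4\gamma,\G_0)}{m+1}\Big)\le\Em(\G,\gamma,s)\le\min\Big(s,\frac{4C\,r(\gamma/8,\G_0)}m\Big).
$$
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{theo:additive}(a) with $\theta=1/4$. For the lower bound, we tie $s$ categories together by random constraints, which turns correlation with random signs into shattering.

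Let $n$ be such that $\bar R_n(\G_0)>4\gamma$. There are points $x_1,\dots,x_n$ and functions $f_{\bs}\in\G_0$, $\bs\in\{-1,1\}^n$, such that the numbers $\mu_i=\E_{\bs}[\sigma_if_{\bs}(x_i)]$ sum to at least $4\gamma n$. Let $t_i=\lfloor(\mu_i)_+/(2\gamma)\rfloor$ and $U=\{(i,j):i\in[n],\,j\in[t_i]\}$. Since $t_i\ge\mu_i/(2\gamma)-1$, we have $q=|U|\ge n$.

\paragraph{Random constraints} For each $k\in[s]$, draw independently uniform signs $\xi_{kij}$ for $(i,j)\in U$, a uniform index $J_{ki}\in[t_i]$ for each $i$ with $t_i\ge1$, and a uniform sign $\xi_{ki}$ for each $i$ with $t_i=0$. To $(i,j)\in U$ we associate the description $(x_i,\{y^+_{ij},y^-_{ij}\})$, where the $k$th coordinate of $y^\pm_{ij}$ is $(1\pm\xi_{kij})/2$ for $k\le s$ and $0$ for $k>s$. These two outputs are at distance $s$.

For $b\in\{-1,1\}^U$ and $k\in[s]$, let $g^b_k=f_{\bs}$, where $\sigma_i=b_{iJ_{ki}}\xi_{kiJ_{ki}}$ if $t_i\ge1$ and $\sigma_i=\xi_{ki}$ otherwise. If the description $(i,j)$ receives the output with sign $b_{ij}$, the margin loss of these scores vanishes exactly when
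\begin{equation}\label{eq:good}
\sum_{k=1}^sb_{ij}\,\xi_{kij}\,g^b_k(x_i)\ge\gamma s.
\end{equation}
Fix $b$ and $(i,j)$. The summands are independent and bounded by $M$. Given the indices, $\bs$ is uniform. If $J_{ki}=j$, then $b_{ij}\xi_{kij}=\sigma_i$, and otherwise $\xi_{kij}$ is independent of $\bs$. Each summand thus has mean $\mu_i/t_i\ge2\gamma$. By Chebyshev's inequality, \eqref{eq:good} fails with probability at most $M^2/(\gamma^2s)\le1/50$. We can therefore fix the signs and the indices so that, for uniform $b$, the set $B=B(b)\subseteq U$ on which \eqref{eq:good} fails has $\E|B|\le q/50$.

\paragraph{Extraction of a shattered set} Let $H$ be the Shannon entropy in bits and $H_2$ the binary entropy function. Subadditivity and concavity give $H(B)\le qH_2(1/50)$. Hence
$$
H\big(b|_{U\setminus B}\,\big|\,B\big)\ge H(b)-H(B)-\E|B|\ge q\big(1-H_2(1/50)-1/50\big)>0.83\,q.
$$
So for some $B_0$, the vectors $b$ with $B(b)=B_0$ have more than $2^{0.83q}$ distinct restrictions to $U\setminus B_0$. Since $\sum_{i\le q/4}\binom qi\le2^{qH_2(1/4)}<2^{0.82q}$, Sauer's lemma \cite{Sau72} provides more than $q/4$ elements of $U\setminus B_0$ on which these vectors take all sign patterns. On the corresponding descriptions, every choice of outputs is realized with zero margin loss.

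We copy this construction on $\lfloor C/s\rfloor\ge C/(2s)$ disjoint blocks of $s$ categories. As $\G$ is a product, the assumption of Lemma~\ref{lemma:shattered} holds with $\nu\ge Cn/(8s)$. The claim follows from $16e<44$, by taking the supremum over $n$.
\end{proof}

When the diameter $s$ is smaller than $M^2/\gamma^2$, the coarse scales of the classes cost less than their Rademacher complexity suggests. Under Hypothesis~\ref{hyp:growth}, we can describe the whole range.

\begin{theorem}\label{theo:polynomial}
Let $d>0$, $0<\gamma\le M$, $K\ge M^d$, $s\in[C]$ and $m\ge1$. Set $\tau=\min(\sqrt s,M/\gamma)$. Then
$$
\sup_{\G}\Em(\G,\gamma,s)\asymp\min\Big(s,\frac{CK}{m\gamma^d}\,\Psi_d(\tau)\Big),
$$
where the supremum is over all spaces $\X$ and all classes satisfying Definition~\ref{def:classifiers} and Hypothesis~\ref{hyp:growth}. Moreover, for each such class there is a rule such that, for every $P$,
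\begin{equation}\label{eq:polynomial-upper}
\E L(\hat h)\le3L^*_\gamma+c_d\,\frac{CK}{m\gamma^d}\,\Psi_d(\tau).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:polynomial}. The condition $K\ge M^d$ only says that the hypothesis allows one point to be shattered at scale $M$. Table~\ref{tab:rates} spells out the result. The upper bound in its first column applies to the single-label setting of \cite{MusLauGue19}, and involves neither $M$ nor any logarithm. The other columns show that the three regimes $d<2$, $d=2$ and $d>2$ of that paper also govern the minimax risk under constraints. In particular, the power $\gamma^{-2}$ in Corollary~\ref{cor:growth} cannot be improved in general.

\begin{table}[ht]
\centering
\caption{Order of $\frac mK\sup_\G\Em(\G,\gamma,s)$ under Hypothesis~\ref{hyp:growth}, for $m$ large enough.\label{tab:rates}}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
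\hline
Growth rate & $s=2$ & $s=C\le M^2/\gamma^2$ & $s\ge M^2/\gamma^2$\\
\hline
$d<2$ & $C\gamma^{-d}$ & $C^{2-d/2}\gamma^{-d}$ & $CM^{2-d}\gamma^{-2}$\\
$d=2$ & $C\gamma^{-2}$ & $C\ln^2(2C)\,\gamma^{-2}$ & $C\ln^2(2M/\gamma)\,\gamma^{-2}$\\
$d>2$ & $C\gamma^{-d}$ & $C\gamma^{-d}$ & $C\gamma^{-d}$\\
\hline
\end{tabular}
\end{table}

Our rules do not return a classifier of the form $dr_g$. It is known that optimal multi-class learning can require leaving the class \cite{DanSha14}. Here, staying in it costs a factor $C$, even for the simplest scores.

\begin{theorem}\label{theo:proper}
Let $\gamma=1/8$ and $s=C$. There is an absolute constant $c>0$ such that, for all sufficiently large $C$, there is a class $\G$ with the following properties. Each $\G_k$ consists of one or both of the constants $\pm1$, and $\Em(\G,\gamma,s)\le2^{14}C/m$. However, for every $m\ge1$ and every rule that returns some $\hat g\in\G$, there is a measure $P$, separable with margin $\gamma$, under which
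$$
L(dr_{\hat g})\ge c\min\big(C,\,C^2/m\big)
$$
with probability at least $1/2$.
\end{theorem}

The proof is in Appendix~\ref{app:proper}. The theorem applies to any minimizer of $L_{\gamma,m}$, whose empirical margin risk is then zero. So a guaranteed risk valid for all $dr_g$ must have a control term of order at least $\min(C,C^2/m)$ on this class. To be wrong on only a small fixed proportion of the categories, such a bound requires a sample of size proportional to $C$. The sample size required by Theorem~\ref{theo:additive} does not depend on $C$.

\section{Conclusions}\label{sec:conclusions}

We showed that the risk of multi-category margin classification decomposes into a sum of one term per category, under arbitrary constraints on the outputs. For many categories sharing a class of scores, each term is determined by the Rademacher complexity of that class. Under polynomial growth of the fat-shattering dimensions, we obtained the order of the minimax risk in $C$, $m$, $\gamma$ and $s$. The decomposition has to be made in the learning rule, since bounds uniform over the class can lose a factor $C$.

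Three questions remain. Our lower bounds concern separable data, and we have not determined the optimal excess over $L^*_\gamma$ in all regimes. They also concern the worst constraints of a given diameter, and a specific family, such as matchings, may be easier. Finally, our rules optimize over $\G$ for each admissible output, and we do not know when they can be made computationally efficient.

\appendix

\section{Proof of Theorem~\ref{theo:polynomial}}\label{app:polynomial}

Let $\kappa=K\gamma^{-d}$, so that $\kappa\ge1$.

\paragraph{Upper bound} The risk never exceeds $s$, so it suffices to prove \eqref{eq:polynomial-upper}. If $\tau=M/\gamma$, this is Corollary~\ref{cor:growth} with $\theta=1/4$. Assume now that $\tau=\sqrt s$, and write $\Psi=\Psi_d(\sqrt s)$. Note that $s^{1-d/2}\le c_d\Psi$. Dividing the scores by $\gamma$, we may assume that $\gamma=1$. Lemma~\ref{lemma:entropy} then gives $\ln\mathcal N_2(\epsilon,\G_k)\le c_d\kappa\epsilon^{-d}$ for all $\epsilon>0$.

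We modify a stage by running it around each element of a coarse net and selecting among the results. This follows the aggregation scheme of \cite{RakSriTsy17}, and the analysis uses an offset process as in \cite{LiaRakSri15}. Let $h$ be the reference, and take four independent $n$-samples $(Z_i),(Z'_i),(Z''_i),(Z'''_i)$. For $g_k,\pi_k\in\G_k$, let
$$
f_{g_k,\pi_k}(z)=(y_k-\bar y_k)\max\big(-s,\min(s,g_k(x)-\pi_k(x))\big),
$$
and let $\F_k$ be the class of these functions. For a center $\pi\in\G$, set
$$
u_g=\sum_kf_{g_k,\pi_k},\qquad v_g=\frac2s\sum_kf^2_{g_k,\pi_k},\qquad
\Omega_\pi(g)=\frac4s\sum_{i=1}^n\sum_kf^2_{g_k,\pi_k}(Z''_i).
$$
If $v_g(z)<2s$, then no term with $y_k\ne\bar y_k$ is truncated, and $u_g(z)=\ip{g(x)-\pi(x)}{y-\bar y}$. So $(u,v)$ is a perturbation. Let $h_\pi$ be the output of the corresponding stage on $(Z_i)$ and $(Z'_i)$, with penalty $\Omega_\pi$.

Let $I'_k$ and $I''_k$ index the examples of $(Z'_i)$ and $(Z''_i)$ on which $y_k\ne\bar y_k$. Let $\epsilon_0=\sqrt s/10$, let $\Pi_k$ be a smallest $\epsilon_0$-net of $\G_k$ on $(X''_i)_{i\in I''_k}$, and let $\Pi=\prod_k\Pi_k$. Then $s\ln|\Pi|\le c_dC\kappa\Psi$. The modified stage returns the classifier $h^+$ among the $h_\pi$, $\pi\in\Pi$, that has the least total loss on $(Z'''_i)$, one prediction being drawn for each example.

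Fix $g^*\in\G$, and let $\pi^*\in\Pi$ approximate it in each component. Then $\Omega_{\pi^*}(g^*)\le0.04\sum_k|I''_k|$. We apply Proposition~\ref{prop:stage} given $(Z''_i)$, and bound the last term of $S$ by its supremum over all centers:
\begin{equation}\label{eq:center}
n\,\E L(h_{\pi^*})\le nL_\gamma(g^*)+0.04\,nL(h)+\sum_{k=1}^C\E\sup_{f\in\F_k}\Big\{\xi(f)-\frac{\|f\|^2}s\Big\},
\end{equation}
where $\|f\|^2=\sum_i\big(f^2(Z'_i)+f^2(Z''_i)\big)$ and
$$
\xi(f)=\sum_{i=1}^n\xi_i(f),\qquad\xi_i(f)=2\sigma_if(Z'_i)+\frac3s\big(f^2(Z'_i)-f^2(Z''_i)\big).
$$
Fix $k$ and condition on the unordered pairs $\{Z'_i,Z''_i\}$. This fixes the norm $\|\cdot\|$ and the $N_k=|I'_k|+|I''_k|$ points outside which all $f\in\F_k$ vanish. The variables $\xi_i(f)$ are then independent and centered. For $f,\tilde f\in\F_k\cup\{0\}$,
$$
|\xi_i(f)-\xi_i(\tilde f)|\le8\big(|f-\tilde f|(Z'_i)+|f-\tilde f|(Z''_i)\big),
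$$
because these functions are bounded by $s$. The Cauchy--Schwarz inequality and Hoeffding's lemma give
\begin{equation}\label{eq:increments}
|\xi(f)-\xi(\tilde f)|\le8\sqrt{N_k}\,\|f-\tilde f\|,\qquad
\E e^{\lambda(\xi(f)-\xi(\tilde f))}\le e^{64\lambda^2\|f-\tilde f\|^2}\quad(\lambda\in\mathbb R).
\end{equation}
Let $\epsilon_l=2^{-l}\epsilon_0$, and let $l_*$ be the first index with $\epsilon_{l_*}\le1/800$. Using nets for $g_k$ and $\pi_k$ on the $N_k$ points, we associate to each $f\in\F_k$ functions $f_l\in\F_k$ such that $\|f-f_l\|\le\epsilon_l\sqrt{N_k}$ and $f_l$ ranges over a set of size at most $\exp(c_d\kappa\epsilon_l^{-d})$. We have $\|f\|^2/s\ge\|f_0\|^2/(2s)-N_k/100$, and $|\xi(f)-\xi(f_{l_*})|\le N_k/100$ by \eqref{eq:increments}. Hence
$$
\xi(f)-\frac{\|f\|^2}s\le\Big(\xi(f_0)-\frac{\|f_0\|^2}{2s}\Big)+\sum_{l=1}^{l_*}\big(\xi(f_l)-\xi(f_{l-1})\big)+\frac{2N_k}{100}.
$$
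For $\lambda=1/(128s)$, the first term has exponential moment at most $1$. Its expected maximum is thus at most $c_ds\kappa\epsilon_0^{-d}\le c_d\kappa\Psi$. By the maximal inequality for sub-Gaussian variables, the expected supremum of the sum is at most
$$
c_d\sqrt{\kappa N_k}\sum_{l=1}^{l_*}\epsilon_l^{1-d/2}\le c_d\sqrt{\kappa N_k\Psi}\le\frac{N_k}{100}+c_d\kappa\Psi.
$$
Since $\E\sum_kN_k=2nL(h)$, Inequality~\eqref{eq:center} becomes
$$
\E L(h_{\pi^*})\le L_\gamma(g^*)+0.1\,L(h)+c_dC\kappa\Psi/n.
$$

It remains to account for the selection. Let $T_\pi$ be the total loss of $h_\pi$ on $(Z'''_i)$. Given the first three samples, \eqref{eq:mgf} with $\lambda=-1$ yields $\E\exp\big((nL(h_\pi)/2-T_\pi)/s\big)\le1$. So $\E\max_\pi\{nL(h_\pi)/2-T_\pi\}\le s\ln|\Pi|$. The selected classifier has total loss at most $T_{\pi^*}$, and $g^*$ was arbitrary. Therefore
$$
\E L(h^+)\le2L^*_\gamma+0.2\,L(h)+c_dC\kappa\Psi/n.
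$$
Starting from any classifier $h_0$, we run these stages with $n_j=2^{j-1}$ for $j\in[J]$, where $J\ge0$ is the largest integer with $4(2^J-1)\le m$. Then $n_J>m/16$. As $L(h_0)\le s\le C\kappa$, induction gives $\E L(h_j)\le3L^*_\gamma+c_dC\kappa\Psi/n_j$, with a constant that does not depend on $j$. This proves \eqref{eq:polynomial-upper}.

\paragraph{Lower bound} Suppose first that $d>2$ or $\tau<100$, so that $\Psi_d(\tau)\asymp1$. Let $\G_0$ be the class of all functions from $[\lfloor\kappa\rfloor]$ into $\{-\gamma,\gamma\}$, which satisfies Hypothesis~\ref{hyp:growth}. Form $\lfloor C/s\rfloor$ disjoint blocks of $s$ categories. For each point and each block, take the description whose admissible outputs are $0$ and the indicator of the block. Lemma~\ref{lemma:shattered} applies to $\G_0^C$ with $\nu=\lfloor C/s\rfloor\lfloor\kappa\rfloor$ and gives the claim.

Suppose now that $d\le2$ and $\tau\ge100$. Let $a=\gamma\tau/8$ and $N=\lfloor Ka^{-d}\rfloor$. Then $12\gamma\le a\le M$, $N\ge1$ and $50a^2/\gamma^2\le s$. By Theorem~\ref{theo:converse}, applied with $a$ in place of $M$, it suffices to find a class $\G_0$ with values in $[-a,a]$ that satisfies Hypothesis~\ref{hyp:growth} and $r(4\gamma,\G_0)\ge c_d\kappa\Psi_d(\tau)$. We use Khintchine's inequality $\E|\sum_{i\le t}\sigma_i|\ge\sqrt{t/2}$.

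If $d<2$, let $\G_0$ be the class of all functions from $[N]$ into $\{-a,a\}$. It satisfies the hypothesis. Repeating each point $t=\lfloor a^2/(36\gamma^2)\rfloor$ times gives $\bar R_{Nt}(\G_0)\ge a/\sqrt{2t}>4\gamma$. Hence $r(4\gamma,\G_0)\ge Nt\ge c_d\kappa\tau^{2-d}$.

If $d=2$, let $J$ be the largest integer with $(J+1)a2^{-J}\ge12\gamma$. Call the $N4^j$ equal subintervals of $[0,1)$ the cells of level $j$. Let $\G_0$ consist of the functions $\sum_{j=0}^Ja2^{-j-1}\chi_j$, where $\chi_j$ is sign-valued and constant on the cells of level $j$. No point is shattered at a scale $\epsilon\ge a$. If $a2^{-j-1}\le\epsilon<a2^{-j}$, the values of a function at two points of a cell of level $j$ differ by less than $2\epsilon$, so these two points are not shattered together. Thus $\epsilon\text{-dim}(\G_0)\le N4^j\le K\epsilon^{-2}$. Taking one point in each cell of level $J$ and optimizing the $\chi_j$ separately, we get
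$$
\bar R_{N4^J}(\G_0)\ge\sum_{j=0}^J\frac{a2^{-j-1}}{\sqrt{2\cdot4^{J-j}}}=\frac{(J+1)a2^{-J}}{2\sqrt2}>4\gamma.
$$
By maximality, $2^J>(J+2)a/(24\gamma)$, and in particular $J+2\ge\log_2(\tau/24)$. Therefore $r(4\gamma,\G_0)\ge N4^J\ge c_d\kappa\ln^2(2\tau)$. \qed

\section{Proof of Theorem~\ref{theo:proper}}\label{app:proper}

The construction hides the target in a large, nearly orthogonal family, an idea used in \cite{Fel16} for convex optimization.

Let $\X$ be a single point, $a=\lfloor C/4\rfloor$ and $n=3a$. The first $n$ categories are \emph{free}, with $\G_k=\{-1,1\}$. All the others have $\G_k=\{-1\}$. We call $a$ of them \emph{anchors}, and the remaining ones appear in no output. We identify $\G$ with $\{-1,1\}^n$. Since $\bar R_t(\G_k)\le t^{-1/2}$, we have $r(1/64,\G_k)\le2^{12}$, and Theorem~\ref{theo:additive}(a) gives the upper bound.

By Hoeffding's inequality and a union bound, for an absolute constant $c_0>0$ and large $n$ there is a set $T\subseteq\{-1,1\}^n$ with $|T|\ge e^{c_0n}$ and $|\ip t{t'}|\le n/72$ for distinct $t,t'\in T$. For $B\subseteq[n]$, let
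$$
T_B=\Big\{t\in T:\Big|\sum_{k\in B}t_k\Big|>\frac a2\Big\}.
$$
If $p=|T_B|\ge1$, adding the elements of $T_B$ with suitable signs and using the Cauchy--Schwarz inequality gives $pn/6<\sqrt n\sqrt{pn+p^2n/72}$. Hence $|T_B|\le71$.

Let $\rho=\min\big(1,\ln(|T|/142)/(71m)\big)$. For $t^*\in T$, define $P_{t^*}$ as follows. With probability $1-\rho$, the example has $A=\{0\}$. Otherwise it is \emph{informative}. We then draw a set $T'\subseteq T$ that contains $t^*$ and contains each other element independently with probability $1/72$. The true output $y$ is $0$ on the anchors, and on the free categories it is identically $0$ or identically $1$, according to a fair coin. Let $y^B$ be obtained from $y$ by flipping the categories in $B$ and all the anchors. We set
$$
A=\{y\}\cup\{y^B:B\subseteq[n],\ T_B\cap T'=\emptyset\}.
$$
For $g\in\G$, the score difference $\ip g{y-y^B}$ is $a-\sum_{k\in B}g_k$ or $a+\sum_{k\in B}g_k$, according to the coin. For $g=t^*$ and an admissible $y^B$, it is at least $a/2\ge\gamma\Delta(y,y^B)$. So $L_\gamma(t^*)=0$.

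Given $\hat g$, let $B\subseteq[n]$ be a largest set on which $\hat g$ is constant. Then $|B|\ge n/2>a$, so for one value of the coin, $y^B$ has a larger score than $y$. If $t^*\notin T_B$, then $y^B$ is admissible in an informative example with probability at least $(71/72)^{71}\ge1/e$. Every admissible output other than $y$ is at distance at least $a$ from $y$. Therefore
$$
t^*\notin T_B\quad\Longrightarrow\quad L(dr_{\hat g})\ge\frac{\rho a}{2e}\ge c\min(C,C^2/m).
$$

Finally, draw $t^*$ uniformly in $T$, and reveal to the rule the sets $T'$ of the $m'$ informative examples of the sample. Given this information, $t^*$ is uniform on the set $T''$ of the elements of $T$ that belong to all of them. Given $m'$, the variable $|T''|-1$ is binomial with parameters $|T|-1$ and $72^{-m'}$, so that $\E[1/|T''|\mid m']\le72^{m'}/|T|$. Thus
$$
\mathbb P(t^*\in T_B)\le\frac{71\,\E[72^{m'}]}{|T|}=\frac{71(1+71\rho)^m}{|T|}\le\frac12.
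$$
The same bound holds for at least one fixed $t^*$, which completes the proof. \qed

\section{Technical Results}\label{app:technical}

\begin{lemma}\label{lemma:concentration}
Let $\xi_1,\dots,\xi_n$ be an adapted sequence with values in $[0,s]$ and conditional means $\mu_1,\dots,\mu_n$. For $\theta\in(0,1]$ and $\Lambda>0$, each of the inequalities
\begin{align}
\sum_t\mu_t&\le(1+\theta)\Big(\sum_t\xi_t+\frac{s\Lambda}\theta\Big),\label{eq:lower-tail}\\
\sum_t\xi_t&\le(1+\theta)\sum_t\mu_t+\frac{s\Lambda}\theta\label{eq:upper-tail}
\end{align}
holds with probability at least $1-e^{-\Lambda}$. The second also holds for sampling without replacement from a finite population in $[0,s]$, with $\mu_t$ equal to the population mean.
\end{lemma}

\begin{proof}
By convexity, a variable $\xi\in[0,s]$ with mean $\mu$ satisfies
\begin{equation}\label{eq:mgf}
\forall\lambda\in\mathbb R,\qquad\E e^{\lambda\xi/s}\le\exp\big((e^\lambda-1)\mu/s\big).
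\end{equation}
Iterating and using Markov's inequality, we get $\lambda\sum_t\xi_t-(e^\lambda-1)\sum_t\mu_t\le s\Lambda$ with probability at least $1-e^{-\Lambda}$. Take $\lambda=\mp\theta$, and use $1-e^{-\theta}\ge\theta/(1+\theta)$ and $e^\theta-1\le\theta(1+\theta)$. For the last claim, Theorem~4 of \cite{Hoe63} states that a continuous convex function of the sum has no larger expectation without replacement than with replacement.
\end{proof}

\begin{lemma}[After Theorem~1.3 of \cite{RudVer06}]\label{lemma:entropy}
Let $\F$ take values in $[-M,M]$ and satisfy $\epsilon\text{-dim}(\F)\le K\epsilon^{-d}$ for all $\epsilon\in(0,M]$. Then
$$
\ln\mathcal N_2(\epsilon,\F)\le c_dK\epsilon^{-d}\quad(\epsilon>0),\qquad
r(\epsilon,\F)\le c_dK\epsilon^{-d}\,\Psi_d(M/\epsilon)\quad(0<\epsilon\le M).
$$
\end{lemma}

\begin{proof}
The theorem of Rudelson and Vershynin states the following. If, for some $\lambda>1$, a class $\F'$ satisfies $(\lambda\epsilon)\text{-dim}(\F')\le\frac12\,\epsilon\text{-dim}(\F')$ for all $\epsilon>0$, then $\ln\mathcal N_2(\epsilon,\F')\le c(\lambda)\cdot(c'\epsilon)\text{-dim}(\F')$, where $c'>0$ is absolute. To meet this condition, add to the domain new points $i=1,2,\dots$, and let $\F'$ contain all the extensions of the functions of $\F$ that take the values $\pm(K/i)^{1/d}$ at $i$. For all $\epsilon>0$,
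$$
\lfloor K\epsilon^{-d}\rfloor\le\epsilon\text{-dim}(\F')\le2\lfloor K\epsilon^{-d}\rfloor.
$$
The condition thus holds with $\lambda=4^{1/d}$, and the first claim follows.

For the second, let $\epsilon_l=2^{1-l}M$ and let $l_*$ be the first index with $\epsilon_{l_*}\le\epsilon/2$. Chaining along $\epsilon_l$-nets gives
$$
\bar R_n(\F)\le\frac\epsilon2+c_d\sqrt{\frac Kn}\sum_{l=1}^{l_*}\epsilon_l^{1-d/2}
\le\frac\epsilon2+c_d\,\epsilon\sqrt{\frac{K\epsilon^{-d}\,\Psi_d(M/\epsilon)}n}.
$$
So $\bar R_n(\F)>\epsilon$ forces $n\le c_dK\epsilon^{-d}\Psi_d(M/\epsilon)$.
\end{proof}

\begin{lemma}[After \cite{EhrEtAl89}]\label{lemma:shattered}
Consider $\nu\ge1$ descriptions, each with two admissible outputs at distance $s$. Suppose that for each of the $2^\nu$ choices of outputs, some $g\in\G$ has zero margin loss on the resulting examples. Then
$$
\Em(\G,\gamma,s)\ge\frac s{2e}\min\Big(1,\frac\nu{m+1}\Big).
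$$
\end{lemma}

\begin{proof}
The descriptions are distinct, since no $g$ has zero margin loss on both outputs of one description. Give each of them mass $p=\min(1/\nu,1/(m+1))$, and put the remaining mass on a description with a single admissible output. Choose the outputs uniformly at random. A given description is absent from the sample with probability $(1-p)^m\ge1/e$. In that case its output is independent of the prediction, so the expected loss is $s/2$. The risk averaged over the choices of outputs is thus at least $\nu ps/(2e)$.
\end{proof}

\end{document}
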